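# Support Detection and Root Finding in $K$ Iterations at Any Condition Number

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study sparse regression with a loss of restricted condition number $\kappa$. For their support detection and root finding algorithm with line search, Li, Jiao, Lu and Kang (2021) bound the $\ell_2$ error by a noise term plus an optimization term. The latter contracts by a factor of about $1-1/(\kappa K)$ per iteration, where $K$ is the sparsity of the target, and only until the algorithm stops. We give a data-driven support detection rule for which the optimization term vanishes after $K$ iterations. With $\lceil\kappa\rceil K$ active variables, the best of $O(\sqrt K\log(1/\delta))$ independent runs has, with probability $1-\delta$, a loss no larger than that of any $K$-sparse vector. A single run suffices with $O(\kappa K\log(e/\delta))$ active variables. The algorithm uses neither the convexity constant nor the smoothness constant. In high dimension, no active set method can give this guarantee with $K-1$ iterations, or with fewer than $\kappa K$ variables. A deterministic version that does not know $K$ needs at most $5K$ iterations.

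**Key words.** Sparse regression, support detection, root finding, line search, $\ell_2$ error bound, finite termination.

## 1 Introduction

Regression problems with more covariates than observations are commonly treated by assuming that few coefficients are nonzero. Given a differentiable loss $F:\mathbb R^p\to\mathbb R$, this leads to the problem

$$
\min_{\beta\in\mathbb R^p}F(\beta)\quad\text{subject to}\quad\|\beta\|_0\le K, \tag{1.1}
$$

or to its $\ell_0$-penalized form. Problem (1.1) is NP-hard already for least squares (Natarajan, 1995). Efficient algorithms are therefore allowed $T\ge K$ nonzero coefficients, and are analyzed through the restricted strong convexity and smoothness constants $m_s$ and $M_s$ of $F$ at sparsity level $s$. Throughout, $m=m_{K+T}$, $M=M_T$ and $\kappa=M/m$.

The support detection and root finding (SDAR) algorithm of Huang et al. (2018) alternates between choosing an active set and minimizing $F$ on it. Li et al. (2021) added a line search and called the resulting algorithm SDARL. Their main result, Theorem 3.2, states that for a $K$-sparse target $\beta^*$, as long as SDARL has not stopped,

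$$
\|\beta^k-\beta^*\|\le\frac2m\|\nabla F(\beta^*)\|+\sqrt{1+\frac{M_{K+T}}m}\;\eta^{k/2}\|\beta^0-\beta^*\|,\qquad \eta=1-\frac{2\sigma\tau m}{K+1}. \tag{1.2}
$$

Here $\sigma\in(0,1/2)$, and $\tau$ is the accepted step size. With the step of order $1/M_{2T}$ that their analysis provides, the second term needs order $\kappa K\log(\kappa/\varepsilon)$ iterations or more to reach relative size $\varepsilon$. Moreover, SDARL may stop while that term is still large (see Remark 3.3).

Several other algorithms provably reach the noise level for arbitrary $\kappa$. Orthogonal matching pursuit (OMP) does so in $O(\kappa K\log\kappa)$ iterations (Zhang, 2011; Somani et al., 2018). Hard thresholding pursuit recovers the support in the same order of iterations under a signal strength condition (Shen and Li, 2017).

A stronger requirement is to come within $\varepsilon$ of the optimal value of (1.1). This is possible with $T=O(\kappa K\log(1/\varepsilon))$ or with $T=O(\kappa^2K)$ (Shalev-Shwartz et al., 2010; Jain et al., 2014). Axiotis and Sviridenko (2021) reduced the sparsity to $(12\kappa+6)K$ with a randomized algorithm that performs $O(T)$ restricted minimizations, up to logarithmic factors in $p$ and $1/\varepsilon$. They later obtained $T=O(\kappa K)$ with $O(\kappa\log(1/\varepsilon))$ gradient steps (Axiotis and Sviridenko, 2022). Under a small-set expansion hypothesis, no polynomial-time algorithm achieves $T=O(\kappa^{1-\gamma}K)$ for a fixed $\gamma>0$ (Lin et al., 2026).

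All these iteration counts grow with $\kappa$. Recovery in $K$ iterations is known for least squares by generalized OMP, which adds $b$ indices at a time. Wang et al. (2016) prove it for $b\ge8$ when a restricted isometry constant is at most $1/8$, which corresponds to $\kappa\le9/7$. Wen et al. (2017) prove it when the restricted isometry constant of order $bK+1$ is below $(1+K/b)^{-1/2}$. For large $\kappa$ this requires $T=bK$ to be of order $\kappa K^2$.

### 1.1 Contribution

We propose RSDAR, an SDAR algorithm in which the new active indices are obtained by rounding a vector of data-driven weights. Like SDARL, it uses one gradient, one line search and one root finding step per iteration.

Our main result, Theorem 3.2, shows that $K$ iterations with $T\ge\lceil\kappa\rceil K$ give

$$
F(\hat\beta)\le\min_{\|\beta\|_0\le K}F(\beta)\qquad\text{and}\qquad\|\hat\beta-\beta^*\|\le\frac2m\|\nabla F(\beta^*)\|_{(K+T)},
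$$

with a probability that can be amplified by independent runs or by a larger $T$. The norm on the right involves only the $K+T$ largest entries of the gradient. Thus the second term of (1.2) disappears, and the number of iterations depends neither on $\kappa$, nor on an accuracy, nor on the magnitudes of the coefficients.

Theorem 4.1 shows that the count $K$ cannot be lowered even by one. It also shows that the first inequality requires $T\ge\kappa K$. Theorem 3.3 gives exact support recovery, and Theorem 3.4 gives deterministic and adaptive versions.

The closest idea in earlier work is due to Axiotis and Sviridenko (2021). They show that their algorithm either makes progress or can sample an index of the target support with probability of order $1/\kappa$. Their 2022 paper replaces the sampling by accumulated weights. A similar dichotomy underlies adaptive sampling for $k$-means (Aggarwal et al., 2009).

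Our argument adds two ingredients. The first is a dichotomy with the exact constant $1/\kappa$, whose first alternative is that a single line search already attains the optimal value of (1.1). The second is a branching process that controls the number of iterations and the size of the active set together.

### 1.2 Notation

The Euclidean norm is $\|\cdot\|$, and $\|\beta\|_{(s)}$ is the Euclidean norm of the $\min\{s,p\}$ entries of $\beta$ that are largest in absolute value. For an index set $\mathcal A$, $\beta_{\mathcal A}$ is the corresponding subvector, and $\beta|_{\mathcal A}\in\mathbb R^p$ is its extension by zeros. The target is $\beta^*$, its support is $\mathcal A^*$, and $\beta^*_{\min}=\min_{i\in\mathcal A^*}|\beta_i^*|$. We write $x_+=\max\{x,0\}$ and denote the coordinate vectors by $e_i$. Ties are broken by index order.

### 1.3 Organization

Section 2 defines RSDAR and its adaptive version. Section 3 states the error bounds and the support recovery result. Section 4 gives the lower bounds, and Section 5 concludes. All proofs are in the Appendix.

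## 2 Methodology

### 2.1 RSDAR algorithm

We allow an optional $\ell_1$ term and work with

$$
G(\beta)=F(\beta)+\lambda\|\beta\|_1,\qquad\lambda\ge0.
$$

The case $\lambda=0$ is the setting of (1.1) and (1.2). The dual variable $d(\beta)$ is defined by

$$
d_i(\beta)=\begin{cases}-\nabla_iF(\beta)-\lambda\,\mathrm{sign}(\beta_i),&\beta_i\ne0,\\[2pt]-\mathrm{sign}(\nabla_iF(\beta))\,(|\nabla_iF(\beta)|-\lambda)_+,&\beta_i=0.\end{cases}
$$

For $\lambda=0$ it equals $-\nabla F(\beta)$. Root finding on a set $\mathcal A$ means minimizing $G$ over the vectors supported in $\mathcal A$. The minimizer satisfies $d_{\mathcal A}(\beta)=0$.

For support detection we use *pivotal rounding* (Deville and Tillé, 1998; Srinivasan, 2001). Let $q\in[0,1]^p$ have an integer sum. While $q$ has fractional entries, take two of them, $i$ and $j$. The line through $q$ with direction $e_i-e_j$ meets $[0,1]^p$ in a segment. Replace $q$ by a random endpoint of this segment, with probabilities chosen to preserve the mean. The following properties are standard.

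**Lemma 2.1.** *Pivotal rounding ends after at most $p$ moves at a vector $Q\in\{0,1\}^p$. It satisfies $\sum_iQ_i=\sum_iq_i$ and $\mathbb EQ=q$, and $Q_i=q_i$ whenever $q_i\in\{0,1\}$. For every index set $S$ and every $a\in[0,1]$,*

$$
\mathbb E\prod_{i\in S}Q_i\le\prod_{i\in S}q_i,\qquad\mathbb E\prod_{i\in S}(1-aQ_i)\le\prod_{i\in S}(1-aq_i).
$$

*Proof.* See Appendix A.1.

**Assumption 2.1.** $\|\beta^*\|_0\le K$ and $1\le K\le T\le p$.

> **RSDAR Algorithm**
>
> **Step 0.** Given integers $1\le N\le T$, set $b=\lfloor T/N\rfloor$, $\mathcal A^0=\emptyset$ and $\beta^0=0$. Perform Steps 1–3 for $k=0,\dots,N-1$.
>
> **Step 1 (line search).** Put $d^k=d(\beta^k)$. Let $\mathcal C^k$ consist of the $T-|\mathcal A^k|$ indices outside $\mathcal A^k$ with the largest $|d_i^k|$. Compute
> $$\tau^k\in\arg\min_{\tau\ge0}G(\beta^k+\tau d^k|_{\mathcal C^k}),\qquad\tilde\beta^k=\beta^k+\tau^kd^k|_{\mathcal C^k}.$$
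>
> **Step 2 (support detection).** Put
> $$\gamma_k=\min_{i\in\mathcal C^k}|d_i^k|,\qquad w_i^k=\big((d_i^k)^2-\gamma_k^2\big)_+.$$
> If $\|w^k\|_0\le b$, let $q^k$ be the indicator vector of the support of $w^k$. Otherwise let $q_i^k=\min\{1,\rho_kw_i^k\}$, where $\rho_k>0$ is chosen so that $\sum_iq_i^k=b$. Form $\mathcal B^k$ by one of the following rules, fixed for the whole run.
>
> - *Rule R:* $\mathcal B^k$ is the support of a pivotal rounding of $q^k$.
> - *Rule D:* $\mathcal B^k=\{i\notin\mathcal A^k:\ q_i^0+\dots+q_i^k\ge1\}$.
>
> **Step 3 (root finding).** Put $\mathcal A^{k+1}=\mathcal A^k\cup\mathcal B^k$, and let $\beta^{k+1}$ minimize $G$ over the vectors supported in $\mathcal A^{k+1}$.
>
> **Output.** The vector $\hat\beta$ with the smallest value of $G$ among $\tilde\beta^0,\dots,\tilde\beta^{N-1},\beta^N$.

**Remark 2.1.** The line search spends the whole unused sparsity budget on a candidate $\tilde\beta^k$. This candidate is stored but does not affect later iterations. If it is worse than the target, and enough budget remains, then more than a fraction $1/\kappa$ of the weight $w^k$ lies on undetected indices of $\mathcal A^*$. Subtracting $\gamma_k^2$ in the definition of $w^k$ is what gives the exact constant.

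### 2.2 ARSDAR algorithm

When $K$ is known, the natural choice is $N=K$. Otherwise we double $N$.

> **ARSDAR Algorithm**
>
> Given $T$, run RSDAR with Rule D for $N=1,2,4,\dots$, as long as $N\le T$. After $k$ iterations in total, let $\check\beta^k$ be the output with the smallest value of $G$ among the completed runs.

The total number of iterations is between $T$ and $2T-1$, so $\check\beta^k$ is defined for $1\le k\le T$.

## 3 Convergence Analysis

We use the usual restricted strong convexity and smoothness conditions.

**Assumption 3.1.** There are constants $0<m\le M$ such that

$$
F(\beta')-F(\beta)-\langle\nabla F(\beta),\beta'-\beta\rangle\ \begin{cases}\ \ge\frac m2\|\beta'-\beta\|^2&\text{if }\|\beta'-\beta\|_0\le K+T,\\[2pt]\ \le\frac M2\|\beta'-\beta\|^2&\text{if }\|\beta'-\beta\|_0\le T.\end{cases}
$$

Assumptions 2.1 and 3.1 are in force throughout this section. We put $\kappa=M/m$ and measure the noise by

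$$
\zeta=\|d(\beta^*)\|_{(K+T)}.
$$

**Theorem 3.1.** *With either rule, RSDAR is well defined, and all its iterates and candidates are $T$-sparse. For $0\le k<N$,*

$$
|\mathcal C^k|\ge b(N-k)\qquad\text{and}\qquad\{i:q_i^k=1\}\subseteq\mathcal B^k\subseteq\mathcal C^k.
$$

*Proof.* See Appendix A.2.

The next theorem is our main result.

**Theorem 3.2.** *Run RSDAR with Rule R, $N\ge K$ and $T\ge\lceil\kappa\rceil N$. Put $v=N-K+1$. With probability at least*

$$
\max\left\{1-e^{-v(b/\kappa-1)},\quad1-e^{-v^2/(2N)},\quad\frac v{\sqrt{v^2+4N}}\right\},
$$

*the output satisfies*

$$
G(\hat\beta)\le\min_{\|\beta\|_0\le K}G(\beta). \tag{3.1}
$$

*Every $T$-sparse vector $\hat\beta$ satisfying (3.1) also satisfies*

$$
\|\hat\beta-\beta^*\|\le\frac{2\zeta}m. \tag{3.2}
$$

*In particular, let $\delta\in(0,1)$ and $L=\log(1/\delta)$. Then (3.1) and (3.2) hold with probability at least $1-\delta$ in each of the following cases.*

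1. *One run with $N=K$ and $T\ge\lceil\kappa(1+L)\rceil K$.*
2. *The output with the smallest $G$ among $\lceil L\sqrt{4K+1}\,\rceil$ independent runs, each with $N=K$ and $T\ge\lceil\kappa\rceil K$.*
3. *One run with $N=K+\lfloor\sqrt{2KL}+2L\rfloor$ and $T\ge\lceil\kappa\rceil N$.*

*Proof.* See Appendix A.3.

**Remark 3.1.** The probability refers only to the rounding; the loss is fixed and arbitrary. The runs in case 2 can be made in parallel. For fixed $\delta$ and $K\to\infty$, case 3 is a single run with $(1+o(1))K$ iterations and $(1+o(1))\lceil\kappa\rceil K$ variables.

**Remark 3.2.** For $\lambda=0$,

$$
\zeta\le\min\big\{\|\nabla F(\beta^*)\|,\ \sqrt{K+T}\,\|\nabla F(\beta^*)\|_\infty\big\},
$$

so the right side of (3.2) never exceeds the first term of (1.2). For $\lambda\ge\|\nabla F(\beta^*)\|_\infty$, the vector $d(\beta^*)$ is supported on $\mathcal A^*$ and $\zeta\le2\lambda\sqrt K$. Then (3.2) gives the Lasso-type bound $4\lambda\sqrt K/m$, with no factor $\sqrt T$. These noise levels are familiar; the new point is that they are reached in $K$ iterations. If $G$ has a $K$-sparse global minimizer, we may take it as $\beta^*$. Then $\zeta=0$ and the minimizer is found exactly.

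**Remark 3.3.** Bound (1.2) assumes only $T\ge K$, but it does not ensure an accurate output. Take $K=T=1$, $\beta^*=e_1\in\mathbb R^2$ and

$$
F(\beta)=\tfrac12(\beta-e_1)^\top\begin{pmatrix}1&2\\2&5\end{pmatrix}(\beta-e_1).
$$

Starting from zero, SDARL selects $\{2\}$ and computes $\beta^1=(0,2/5)$ and $d^1=(1/5,0)$. It accepts the unit step, selects $\{2\}$ again and stops, although $\nabla F(\beta^*)=0$. Theorem 3.2 concerns the output, and this is why it needs a condition relating $T$ to $\kappa$.

**Remark 3.4.** Two qualifications apply to the comparison with earlier work. The sparsity bounds of Zhang (2011) and Axiotis and Sviridenko (2021) hold with $M_1$ or $M_2$ in the leading factor, and these can be smaller than $M_T$. Also, our iterations contain a restricted minimization, as do those of SDARL and OMP, so they cost more than the gradient steps of Axiotis and Sviridenko (2022).

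We turn to support recovery.

**Theorem 3.3.** *Let $\hat\beta$ be $T$-sparse and satisfy (3.1), and let $\beta^*\neq0$. If $\beta^*_{\min}>2\zeta/m$, then $\mathcal A^*\subseteq\mathrm{supp}(\hat\beta)$. If $\beta^*_{\min}>2\sqrt2\,\zeta/m$, then $\mathcal A^*$ is exactly the set of the $|\mathcal A^*|$ largest entries of $\hat\beta$ in absolute value.*

*Proof.* See Appendix A.4.

**Remark 3.5.** Theorem 3.3 of Li et al. (2021) assumes $\beta^*_{\min}\ge3\|\nabla F(\beta^*)\|/m$. It yields a superset of $\mathcal A^*$ after a number of iterations that grows with $\kappa K$ and with $\log(\|\beta^*\|/\beta^*_{\min})$. Under that signal condition, Theorems 3.2 and 3.3 identify $\mathcal A^*$ itself after $K$ iterations.

Randomness and knowledge of $K$ can both be removed at the price of constant factors.

**Theorem 3.4.**

*(i) If $N\ge K-1+2\kappa K/b$, the output of RSDAR with Rule D satisfies (3.1) and (3.2). This holds, for example, when $N=3K$ and $T\ge3\lceil\kappa\rceil K$.*

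*(ii) If $T\ge48\kappa K$, the iterates of ARSDAR satisfy, for $1\le k\le T$,*

$$
\|\check\beta^k-\beta^*\|\le\frac{2\zeta}m+\begin{cases}\dfrac{\|\beta^*\|}{\sinh\big(k/(32\sqrt\kappa)\big)},&k<5K,\\[8pt]0,&k\ge5K.\end{cases} \tag{3.3}
$$

*For $k\ge5K$ they also satisfy (3.1).*

*Proof.* See Appendix A.5.

## 4 Lower Bounds

In this section $\lambda=0$. An *active set method of width $W$* starts from $\mathcal W^0=\emptyset$ and chooses sets $\mathcal W^1,\mathcal W^2,\dots$ of size at most $W$. To choose $\mathcal W^{j+1}$ it may use randomness, unlimited computation, and the values of $F$ and of the full gradient at all points supported in any one of $\mathcal W^0,\dots,\mathcal W^j$. It has no other access to $F$. Its $k$-th estimate is any vector supported in $\mathcal W^1\cup\dots\cup\mathcal W^k$.

RSDAR has width $T$, with $\mathcal W^{k+1}=\mathcal A^k\cup\mathcal C^k$, and $R$ parallel runs have width $RT$. When started from zero, SDAR, SDARL, generalized OMP and hard thresholding pursuit have width at most $2T$.

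**Theorem 4.1.** *Fix $\kappa>1$, $K\le p$ and an active set method of width $W$.*

*(i) There is a least squares loss with condition number at most $\kappa$ and a $K$-sparse global minimizer $\beta^*$ for which the following holds. With probability at least $1-WK^2/p$, for all $k<K$, the $k$-th estimate $\beta^k$ satisfies*

$$
\|\beta^k-\beta^*\|\ge\sqrt{1-\frac kK}\left(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\right)^k\|\beta^*\|>0.
$$

*(ii) For every $k$ there is a quadratic loss with condition number at most $\kappa$ for which the following holds. With probability at least $1-kWK/p$, the $k$-th estimate either violates (3.1) or has at least $\kappa K$ nonzero entries.*

*Proof.* See Appendix A.6.

**Remark 4.1.** In (i) we have $\zeta=0$. Hence, for large $p$, neither (3.1) nor (3.2) can be guaranteed in $K-1$ iterations. When $\kappa$ is an integer, case 2 of Theorem 3.2 attains both lower bounds exactly. Part (ii) concerns (3.1) only; we do not claim that (3.2) alone requires $\kappa K$ variables.

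**Remark 4.2.** Let $\kappa\ge2$, $0<\varepsilon\le1/4$, $W\ge48\kappa K$ and $p\ge4WK^2$. By Theorems 3.4 and 4.1, the optimal worst-case number of iterations for reaching relative error $\varepsilon$ with probability $1/2$ in the noiseless problem is

$$
\Theta\big(\min\{K,\ \sqrt\kappa\log(1/\varepsilon)\}\big).
$$

## 5 Conclusion

Changing the support detection rule of SDAR turns the geometric bound (1.2) into exact termination at the noise level. The algorithm needs $K$ iterations for every restricted condition number, and this count is optimal among active set methods. Its sparsity $\lceil\kappa\rceil K$ is optimal for matching the best $K$-sparse loss, up to the rounding of $\kappa$.

To reach both exact values with high probability we use parallel runs. We do not know whether a deterministic method of width $\lceil\kappa\rceil K$ can reach them. As in Li et al. (2021), the restricted problems are assumed to be solved exactly.

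## Appendix

### A.1 Proof of Lemma 2.1

Since the sum is an integer, there is never exactly one fractional entry. Each move preserves the sum and the mean, leaves integer entries unchanged, and makes at least one more entry an integer.

Let $f(x)=x$ or $f(x)=1-ax$, and consider $\prod_{l\in S}f(q_l)$ on the segment with direction $e_i-e_j$. If at most one of $i,j$ belongs to $S$, this function is affine. Otherwise it is quadratic, with leading coefficient

$$
-(f')^2\prod_{l\in S\setminus\{i,j\}}f(q_l)\le0.
$$

It is concave in both cases. By Jensen's inequality, no move increases its expectation. ∎

### A.2 Proof of Theorem 3.1

The function $G$ is continuous and strongly convex on every coordinate subspace of dimension at most $T$. So the minimizers in Steps 1 and 3 exist whenever the supports involved have size at most $T$. If $d^k_{\mathcal C^k}=0$, take $\tau^k=0$.

If $\|w^k\|_0>b$, the function $\rho\mapsto\sum_i\min\{1,\rho w_i^k\}$ is continuous and increases strictly from $0$ until it reaches $\|w^k\|_0$. Hence $\rho_k$ exists and is unique. In both cases of Step 2, $\sum_iq_i^k$ is an integer not exceeding $b$.

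Under Rule R, Lemma 2.1 gives $|\mathcal B^j|\le b$. Under Rule D, each index of $\mathcal A^k$ has received total weight at least one from $q^0,\dots,q^{k-1}$. By induction, both rules give $|\mathcal A^k|\le bk\le T$ for $k\le N$. Therefore $|\mathcal C^k|\ge b(N-k)$, and all iterates and candidates are $T$-sparse.

Since $d^k$ vanishes on $\mathcal A^k$, both $w^k$ and $q^k$ are supported in $\mathcal C^k$. Each rule selects every index with $q_i^k=1$ and no index with $q_i^k=0$. This gives the inclusions. ∎

### A.3 Proof of Theorem 3.2

We first record three standard inequalities; compare Shalev-Shwartz et al. (2010) and Zhang (2011). Put

$$
U_k=\mathcal A^*\setminus\mathcal A^k,\qquad\Delta_k=G(\beta^k)-G(\beta^*),\qquad V_k=\frac m2\|\beta^*_{U_k}\|^2.
$$

The vector $-d(\beta)-\nabla F(\beta)$ is a subgradient of $\lambda\|\cdot\|_1$ at $\beta$. Hence, if $\|\beta'-\beta\|_0\le K+T$,

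$$
G(\beta')\ge G(\beta)-\langle d(\beta),\beta'-\beta\rangle+\frac m2\|\beta'-\beta\|^2. \tag{A.1}
$$

Take $\beta=\beta^k$ and $\beta'=\beta^*$. Since $d^k$ vanishes on $\mathcal A^k$ and $\beta^k$ vanishes outside it,

$$
\Delta_k+V_k\le\langle d^k_{U_k},\beta^*_{U_k}\rangle,\qquad\text{and therefore}\qquad\Delta_k\le\frac{\|d^k_{U_k}\|^2}{2m}. \tag{A.2}
$$

For $i\notin\mathcal A^k$ we have $\nabla_iF(\beta^k)d_i^k+\lambda|d_i^k|=-(d_i^k)^2$. Restricted smoothness thus gives, for every $S\subseteq\mathcal C^k$,

$$
G\big(\beta^k+M^{-1}d^k|_S\big)\le G(\beta^k)-\frac{\|d_S^k\|^2}{2M}. \tag{A.3}
$$

Call iteration $k$ *successful* if $G(\tilde\beta^k)\le G(\beta^*)$. The proof rests on the following dichotomy.

**Lemma A.1.** *Suppose that iteration $k$ is not successful and that $|\mathcal C^k|\ge\kappa|U_k|$. Then either $q_i^k=1$ for some $i\in U_k$, or*

$$
\sum_{i\in U_k}q_i^k\ge\frac b\kappa.
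$$

*Proof.* We drop the index $k$. The line search does at least as well as the step $1/M$. So (A.3) and (A.2) give

$$
\frac{\|d_{\mathcal C}\|^2}{2M}<\Delta\le\frac{\|d_U\|^2}{2m}. \tag{A.4}
$$

We have $w_i\ge d_i^2-\gamma^2$ for all $i$, with equality on $\mathcal C$, and $w$ vanishes outside $\mathcal C$. Using $|U|\le|\mathcal C|/\kappa$, we obtain

$$
\sum_{i\in U}w_i\ge\|d_U\|^2-|U|\gamma^2>\frac{\|d_{\mathcal C}\|^2-|\mathcal C|\gamma^2}{\kappa}=\frac1\kappa\sum_iw_i\ge0.
$$

In particular, $w_i>0$ for some $i\in U$. If $\|w\|_0\le b$, this index has $q_i=1$. Otherwise, if no index of $U$ has $q_i=1$, then

$$
\sum_{i\in U}q_i=\rho\sum_{i\in U}w_i\ge\frac1\kappa\sum_i\rho w_i\ge\frac1\kappa\sum_iq_i=\frac b\kappa.\qquad∎
$$

We now prove the theorem in four steps.

**Step 1: a branching process.** The hypothesis gives $b\ge\kappa$. Fix $\mu\in[1,b/\kappa]$. We define nonnegative integers $X_0,\dots,X_N$, starting from $X_0=v$. If $X_k=0$, put $X_{k+1}=0$. If $X_k\ge1$, put

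$$
X_{k+1}=X_k-1+Y_k,
$$

where $Y_k$ is defined as follows.

- **(a)** If one of the iterations $0,\dots,k$ is successful, or if $q_i^k=1$ for some $i\in U_k$, let $Y_k=1$.
- **(b)** Otherwise put $a_k=\mu/\sum_{i\in U_k}q_i^k$. Keep each element of $\mathcal B^k\cap U_k$ independently with probability $a_k$, and let $Y_k$ be the number kept.

The additional randomness in (b) is used only in the analysis.

We check by induction that (b) is well defined. Suppose that $X_0,\dots,X_k$ are defined, that $X_k\ge1$, and that no iteration before $k$ is successful. Then $Y_j\le|\mathcal B^j\cap U_j|$ for all $j<k$; in case (a) this follows from Theorem 3.1. Since $X_k=v-k+\sum_{j<k}Y_j$,

$$
|U_k|\le K-\sum_{j<k}Y_j=N-k+1-X_k\le N-k. \tag{A.5}
$$

For $k<N$ this gives $|\mathcal C^k|\ge b(N-k)\ge\kappa|U_k|$. Lemma A.1 then shows that $0<a_k\le1$ in case (b).

Inequality (A.5) also applies with $k=N$. Thus, if $X_N\ge1$, either some iteration is successful or $U_N=\emptyset$. In the second case $G(\beta^N)\le G(\beta^*)$ by Step 3 of the algorithm. Consequently,

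$$
X_N\ge1\quad\Longrightarrow\quad G(\hat\beta)\le G(\beta^*). \tag{A.6}
$$

**Step 2: the offspring distribution.** Let $\mathbb E_k$ denote expectation conditional on all random choices made before iteration $k$. These choices determine $X_k$, $\tilde\beta^k$ and $q^k$, and hence which case applies. In case (b), Lemma 2.1 gives, for $z\in(0,1]$,

$$
\mathbb E_kz^{Y_k}\le\prod_{i\in U_k}\big(1-(1-z)a_kq_i^k\big)\le e^{-\mu(1-z)}. \tag{A.7}
$$

By the same lemma, any given distinct indices of $U_k$ are all kept with probability at most the product of their values $a_kq_i^k$, with equality for a single index. Summing over single indices, ordered pairs and ordered triples gives

$$
\mathbb E_kY_k=\mu,\qquad\mathbb E_k[Y_k(Y_k-1)]\le\mu^2,\qquad\mathbb E_k[Y_k(Y_k-1)(Y_k-2)]\le\mu^3. \tag{A.8}
$$

When $\mu=1$, (A.8) also holds in case (a).

**Step 3: three bounds on survival.** First take $\mu=b/\kappa$ and $z=e^{1-\mu}\in(0,1]$. Since $\mu z\le1$, we have $e^{-\mu(1-z)}\le z$. Thus $\mathbb E_kz^{Y_k}\le z$ in both cases, and $z^{X_k}$ is a supermartingale. It follows that

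$$
\mathbb P(X_N=0)\le\mathbb Ez^{X_N}\le z^v=e^{-v(b/\kappa-1)}.
$$

For the other two bounds take $\mu=1$. For $t\ge0$, inequality (A.7) gives in case (b)

$$
\mathbb E_ke^{-t(X_{k+1}-X_k)}\le\exp(t-1+e^{-t})\le e^{t^2/2}.
$$

The same upper bound holds in case (a) and when $X_k=0$, since then $X_{k+1}=X_k$. Choosing $t=v/N$ yields

$$
\mathbb P(X_N=0)\le\mathbb Ee^{-tX_N}\le e^{-tv+Nt^2/2}=e^{-v^2/(2N)}.
$$

Finally, on $\{X_k\ge1\}$ put $\xi=Y_k-1$. Then

$$
\xi^2=Y_k(Y_k-1)-\xi,\qquad\xi^3=Y_k(Y_k-1)(Y_k-2)+\xi.
$$

So (A.8) gives $\mathbb E_k\xi=0$, $\mathbb E_k\xi^2\le1$ and $\mathbb E_k\xi^3\le1$. Hence $X_k$ is a martingale, and

$$
\mathbb E_kX_{k+1}^3\le X_k^3+4X_k,
$$

which also holds when $X_k=0$. Therefore $\mathbb EX_N=v$ and $\mathbb EX_N^3\le v^3+4vN$. Hölder's inequality gives

$$
v\le(v^3+4vN)^{1/3}\,\mathbb P(X_N\ge1)^{2/3},\qquad\text{that is,}\qquad\mathbb P(X_N\ge1)\ge\frac v{\sqrt{v^2+4N}}.
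$$

So far we have used nothing about $\beta^*$ except $\|\beta^*\|_0\le K$. We may therefore apply (A.6) and the three bounds to a minimizer of $G$ among $K$-sparse vectors. Such a minimizer exists because there are finitely many supports. This proves (3.1) with the stated probability.

**Step 4: the error bound and the three cases.** Let $\beta$ be $T$-sparse and put $h=\beta-\beta^*$. By (A.1) at $\beta^*$,

$$
\frac m2\|h\|^2-\zeta\|h\|\le G(\beta)-G(\beta^*).
$$

Solving this quadratic inequality gives

$$
\|\beta-\beta^*\|\le\frac{2\zeta}m+\sqrt{\frac{2\,(G(\beta)-G(\beta^*))_+}m}. \tag{A.9}
$$

Thus (3.1) implies (3.2).

In case 1, $v=1$ and $b/\kappa-1\ge L$, so the first bound applies. In case 2, each run satisfies (3.1) with probability at least $(4K+1)^{-1/2}$, so all runs fail with probability at most $e^{-L}$. In case 3, $v\ge\sqrt{2KL}+2L$. Hence $v(v-2L)\ge2KL$ and $v^2\ge2L(K+v)\ge2LN$, so the second bound applies. ∎

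### A.4 Proof of Theorem 3.3

Put $h=\hat\beta-\beta^*$. By (3.2), $|h_i|\le2\zeta/m$ for all $i$, which proves the first claim. For $i\in\mathcal A^*$ and $j\notin\mathcal A^*$,

$$
|\hat\beta_i|-|\hat\beta_j|\ge\beta^*_{\min}-|h_i|-|h_j|\ge\beta^*_{\min}-\sqrt2\,\|h\|.
$$

The right side is positive under the second condition. ∎

### A.5 Proof of Theorem 3.4

We keep the notation of Appendix A.3.

**Part (i).** Suppose that $G(\hat\beta)>G(\beta^*)$. Then no iteration is successful, and $U_N\ne\emptyset$. Divide the $N$ iterations into three classes.

1. *Iterations with $\mathcal B^k\cap U_k\ne\emptyset$.* There are at most $K-1$ of them.
2. *Other iterations with $b(N-k)<\kappa K$.* There are fewer than $\kappa K/b$ of them.
3. *All remaining iterations.* Here $|\mathcal C^k|\ge\kappa K$, and no $i\in U_k$ has $q_i^k=1$. By Lemma A.1, the indices of $\mathcal A^*$ receive total weight at least $b/\kappa$ in each such iteration.

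No index of $\mathcal A^*$ is selected in an iteration of the third class, and an index receives no weight after its selection. By Rule D, each index of $\mathcal A^*$ therefore receives total weight less than one in that class. So the class has fewer than $\kappa K/b$ members.

Altogether $N<K-1+2\kappa K/b$, contrary to the hypothesis. Since $\beta^*$ can be any $K$-sparse vector, (3.1) follows, and (A.9) gives (3.2).

**Part (ii).** We first show that a run with Rule D and $bN\ge24\kappa K$ satisfies

$$
G(\hat\beta)-G(\beta^*)\le\frac{m\|\beta^*\|^2}{2\sinh^2\big(N/(8\sqrt\kappa)\big)}. \tag{A.10}
$$

The factor $\sqrt\kappa$ comes from exact minimization over nested subspaces, as in the conjugate gradient arguments of Nemirovski and Yudin (1983).

We may assume $G(\hat\beta)>G(\beta^*)$. Then $\Delta_k>0$ for all $k\le N$, and (A.4) holds for all $k<N$. Put

$$
H_k=\{i\in U_k:q_i^k=1\},\qquad J_k=U_k\setminus H_k,\qquad\ell_k=\sum_{i\in J_k}q_i^k.
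$$

Under Rule D each index receives total weight less than two, so $\sum_k\ell_k\le2K$. We also have

$$
\sum_{i\in J_k}w_i^k\le\frac{\ell_k}b\sum_iw_i^k.
$$

Indeed, the left side is zero if $\|w^k\|_0\le b$. Otherwise it equals $\ell_k/\rho_k$, and $b\le\rho_k\sum_iw_i^k$.

Now use $(d_i^k)^2\le w_i^k+\gamma_k^2$, together with $\sum_iw_i^k\le\|d^k_{\mathcal C^k}\|^2$ and $\gamma_k^2\le\|d^k_{\mathcal C^k}\|^2/|\mathcal C^k|$. With (A.4), this gives

$$
\|d^k_{J_k}\|^2\le\frac1b\Big(\ell_k+\frac K{N-k}\Big)\|d^k_{\mathcal C^k}\|^2\le2m\theta_k^2\Delta_k,\qquad\theta_k:=\sqrt{\frac\kappa b\Big(\ell_k+\frac K{N-k}\Big)}.
$$

Consequently,

$$
\langle d^k_{J_k},\beta^*_{J_k}\rangle\le2\theta_k\sqrt{\Delta_kV_k}\le\theta_k(\Delta_k+V_k).
$$

Put $\alpha_k=\Delta_k-\Delta_{k+1}$ and $\omega_k=V_k-V_{k+1}$. Since $H_k\subseteq\mathcal B^k$, inequality (A.3) gives $\alpha_k\ge\|d^k_{H_k}\|^2/(2M)$. The same inclusion gives $\omega_k\ge\frac m2\|\beta^*_{H_k}\|^2$. Hence (A.2) yields

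$$
(1-\theta_k)_+(\Delta_k+V_k)\le\|d^k_{H_k}\|\,\|\beta^*_{H_k}\|\le2\sqrt{\kappa\alpha_k\omega_k}. \tag{A.11}
$$

Define

$$
x_k=\frac1{2\sqrt\kappa}\sum_{j<k}(1-\theta_j)_+,\qquad E_k=\Delta_k\sinh^2x_k+V_k\cosh^2x_k.
$$

Write $s=\sinh x_{k+1}$ and $c=\cosh x_{k+1}$. Convexity of $\sinh^2$ gives $s^2-\sinh^2x_k\le2sc\,(x_{k+1}-x_k)$. By (A.11),

$$
\begin{aligned}
E_{k+1}-E_k&=(s^2-\sinh^2x_k)(\Delta_k+V_k)-s^2\alpha_k-c^2\omega_k\\
&\le2sc\sqrt{\alpha_k\omega_k}-s^2\alpha_k-c^2\omega_k\le0.
\end{aligned}
$$

Thus $\Delta_N\sinh^2x_N\le E_0=\frac m2\|\beta^*\|^2$. By the Cauchy–Schwarz inequality and $\sum_{j=1}^Nj^{-1/2}\le2\sqrt N$,

$$
\sum_{k<N}\theta_k\le\sqrt{\frac\kappa b}\,\big(\sqrt{2KN}+2\sqrt{KN}\big)\le\frac{2+\sqrt2}{\sqrt{24}}\,N\le\frac34N.
$$

So $x_N\ge N/(8\sqrt\kappa)$. Since $G(\hat\beta)\le G(\beta^N)$, this proves (A.10).

In ARSDAR, every run has $bN>T/2\ge24\kappa K$. The run of length $N$ ends after $2N-1$ iterations in total, so the last run completed by time $k$ has $N>k/4$. Inequalities (A.10) and (A.9) now give the first line of (3.3).

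If $k\ge5K$, that run has $K<4N/5$ and $2\kappa K/b\le N/12$. Part (i) applies to it, which gives (3.1) and the second line of (3.3). ∎

### A.6 Proof of Theorem 4.1

**Part (i).** We use a version of the classical chain quadratic (Nesterov, 2004). The chain is hidden at random, as is usual in lower bounds for randomized methods (Woodworth and Srebro, 2016).

Let $r=(\sqrt\kappa-1)/(\sqrt\kappa+1)$, and let $\pi_1,\dots,\pi_K$ be a uniformly random sequence of distinct indices. For $1\le j\le K$ put

$$
F_j(\beta)=\frac12\Big\|\beta-re_{\pi_1}-r\sum_{i=1}^{j-1}\beta_{\pi_i}e_{\pi_{i+1}}\Big\|^2,
$$

and let $F=F_K$. The design matrix of $F$ is $I-rS$, where $S$ has operator norm at most one. So the Hessian has its eigenvalues in $[(1-r)^2,(1+r)^2]$, and its condition number is at most $\kappa$. The minimizer is $\beta^*=\sum_{i=1}^Kr^ie_{\pi_i}$.

The difference $F-F_{j+1}$ is a quadratic form in $\beta_{\pi_{j+1}},\dots,\beta_{\pi_K}$. Hence $F$ and $F_{j+1}$ have the same value and gradient wherever these coordinates vanish.

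Consider an auxiliary run in which queries on $\mathcal W^j$ are answered with $F_{j+1}$. In that run, $\mathcal W^j$ depends only on $\pi_1,\dots,\pi_j$ and on the method's own randomness. It therefore meets $\{\pi_{j+1},\dots,\pi_K\}$ with probability at most

$$
\frac{W(K-j)}{p-j}\le\frac{WK}p.
$$

With probability at least $1-WK^2/p$, this happens for no $j<K$. On that event, induction on $j$ shows that the actual run chooses the same sets as the auxiliary run. For $k<K$, its $k$-th estimate then vanishes at $\pi_{k+1},\dots,\pi_K$, so

$$
\frac{\|\beta^k-\beta^*\|^2}{\|\beta^*\|^2}\ge r^{2k}\,\frac{1-r^{2(K-k)}}{1-r^{2K}}\ge r^{2k}\Big(1-\frac kK\Big).
$$

The last step uses concavity of $x\mapsto1-r^{2x}$. By averaging, some fixed sequence $\pi$ satisfies the same probability bound.

**Part (ii).** The example is in the spirit of the distractor constructions of Foster et al. (2015) and Axiotis and Sviridenko (2021). Let $S$ be a uniformly random set of $K$ indices, and put

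$$
F(\beta)=\frac12\sum_{i\in S}\beta_i^2+\frac\kappa2\sum_{i\notin S}\beta_i^2-\sum_i\beta_i.
$$

The optimal value of (1.1) is $-K/2$. At points vanishing on $S$, the value and gradient of $F$ agree with those of $\frac\kappa2\|\beta\|^2-\sum_i\beta_i$, which does not depend on $S$.

As in part (i), compare the actual run with a run on this second function. With probability at least $1-kWK/p$, the sets $\mathcal W^1,\dots,\mathcal W^k$ all avoid $S$. A vector vanishing on $S$ has $F(\beta)\ge-\|\beta\|_0/(2\kappa)$, so it can satisfy (3.1) only if $\|\beta\|_0\ge\kappa K$. Averaging over $S$ completes the proof. ∎
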